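# A SHARP HYPERSURFACE THEOREM FOR MULTIVALUED MAPPINGS THAT ARE STRONGLY MONOTONE AND LIPSCHITZ CONTINUOUS WITH RESPECT TO $g$

Claude

*Autonomous unpublished manuscript*

Let $H$ be a real Hilbert space and let $T$ be a compact-valued mapping which is strongly monotone and Hausdorff Lipschitz continuous with respect to $g:H\to H$, as in Ding's theorem on quasivariational inequalities. We prove that if $T(x)$ has more than one point, then near $g(x)$ the whole range of $g$ lies in a hypersurface whose normal has modulus of continuity $O(t\sqrt{\log(1/t)})$. In infinite dimensions this modulus is optimal, even for Lipschitz continuous $g$. For values of bounded finite dimension, the ranges which allow $T(x)$ to have more than one point are exactly those lying, near $g(x)$, in a $C^{1,1}$ hypersurface. For constraint sets translated linearly in $g(x)$, single-valuedness at the solutions is governed by a controllability condition.

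## 1. INTRODUCTION

Many existence theorems for generalized variational inequalities require a multivalued mapping to be both monotone and Lipschitz continuous in the Hausdorff metric. On the whole space such a mapping is single-valued. This follows from the theorem of Kenderov[8] on lower semicontinuous monotone mappings, and was pointed out for variational inclusions by Liu and Li[11].

Theorem 3.3 of Ding[5] is not covered by this objection. There both properties are measured with respect to an auxiliary mapping $g$, whose range is closed but need not have interior points, and properly multivalued examples exist. This leads to the question of the present paper: *what must the range of $g$ look like if it carries such an example?*

The closest earlier results concern arbitrary monotone operators on separable Banach spaces. Zarantonello[19] showed that the points of multivaluedness form a set without interior. Zajíček[18] covered this set by countably many Lipschitz hypersurfaces, and Veselý[16] refined the class of hypersurfaces. Under the Lipschitz hypothesis, the results of Kenderov and of Liu and Li exclude interior points of the domain. We know of no earlier description of the domain near the remaining points.

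We show that near a point of multivaluedness one differentiable hypersurface contains the entire range of $g$, and we determine its regularity.

- In every Hilbert space, the hypersurface can be chosen so that its normal has modulus $O(t\sqrt{\log(1/t)})$ (Theorem 3.2).
- For values of bounded finite dimension, containment in a $C^{1,1}$ hypersurface is necessary and sufficient for a multivalued example to exist (Theorem 3.3).
- In $\ell^2$ there is a nowhere single-valued example for which no smaller modulus suffices, even if countably many hypersurfaces are allowed (Theorem 3.4).

Theorem 3.5 gives the consequences for Ding's problem and algorithm.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space with inner product $(\cdot,\cdot)$, identified with its dual. We write $C(H)$ for the family of nonempty compact subsets of $H$, $d_H$ for the Hausdorff metric, and $P_K$ for the projection onto a nonempty closed convex set $K$. The dimension of a set means that of its affine hull.

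Let $g,m:H\to H$, $T,A:H\to C(H)$ and $K(x)=m(x)+K$. The problem GSNQVIP$(T,A,g,K(x))$ of Ding[5] asks for $x\in H$, $u\in T(x)$ and $v\in A(x)$ with

$$g(x)\in K(x),\qquad (u-v,\,y-g(x))\ge 0\quad\text{for all }y\in K(x).\tag{1}$$

Assuming $K(x)\subset g(H)$ for all $x$, Ding approximates a solution by

$$g(x_{n+1})=m(x_n)+P_K\big(g(x_n)-\rho(u_n-v_n)-m(x_n)\big),\tag{2}$$

with $\rho>0$ and suitably chosen $u_n\in T(x_n)$, $v_n\in A(x_n)$. His hypotheses on $T$ are as follows.

*Definition 2.1* — Let $0<\alpha\le\beta$. A mapping $T:H\to C(H)$ is *$(\alpha,\beta)$-admissible* for $g$ if, for all $x,x'\in H$, $u\in T(x)$ and $u'\in T(x')$,

$$(u-u',g(x)-g(x'))\ge\alpha\|g(x)-g(x')\|^2,\qquad d_H(T(x),T(x'))\le\beta\|g(x)-g(x')\|.$$

It is *admissible* if this holds for some $\alpha,\beta$.

Put $D=g(H)$. The second inequality shows that $T=S\circ g$ for a unique $S:D\to C(H)$. Every nonempty subset of $H$ is the range of some $g$, so our results apply to strongly monotone Lipschitz mappings $S$ with arbitrary domains.

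*Special cases* — (a) If $g$ is onto, every admissible $T$ is single-valued.

(b) If $D$ is the unit sphere, $T(x)=\{tg(x):\alpha\le t\le\beta\}$ is $(\alpha,\beta)$-admissible. Indeed, $(tz-t'z',z-z')=\frac12(t+t')\|z-z'\|^2$ for unit vectors $z,z'$.

*Definition 2.2* — A *modulus* is a continuous, concave, increasing and unbounded function $\eta$ on $[0,\infty)$ with $\eta(0)=0$. For open $V\subset H$, the class $C^{1,\eta}(V)$ consists of the Fréchet differentiable real functions satisfying $\|\nabla f(y)-\nabla f(z)\|\le C\eta(\|y-z\|)$ for some $C$. A *$C^{1,\eta}$ surface of codimension $k$* is a set

$$\{y\in V:f_1(y)=\dots=f_k(y)=0\},$$

where the $f_i\in C^{1,\eta}(V)$ have linearly independent gradients at each point of $V$. For $k=1$ it is a *hypersurface*. For $\eta(t)=t$ we write $C^{1,1}$.

The letter $\omega$ is reserved for the modulus

$$\omega(t)=t\sqrt{\log(e/t)}\quad(0<t\le1),\qquad \omega(t)=\tfrac12(1+t)\quad(t\ge1).$$

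Note that $\omega(t)\ge t/2$. A function of class $C^{1,\omega}$ or $C^{1,1}$ near $z$ becomes a function of the same class on $H$ when multiplied by a smooth radial cutoff which has small support and equals $1$ near $z$.

Three published theorems will be used.

*Lemma 2.1* (Kirszbraun[9], Valentine[15]) — A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.

*Lemma 2.2* (Shvartsman[14]; see also Fefferman and Shvartsman[6]) — For each $N$ there is a mapping which assigns to every nonempty compact convex subset of $H$ of dimension at most $N$ one of its points, and which is Lipschitz continuous for $d_H$.

*Lemma 2.3* (Azagra and Mudarra[2], Theorem 1.6; Wells[17] for $\eta(t)=t$) — Let $\eta$ be a modulus, $X\subset H$ nonempty and $s:X\to H$. Suppose that for some $C'$ and all $x\in H$, $y,z\in X$,

$$|(s(y),x-y)-(s(z),x-z)|\le C'\Big(\int_0^{\|x-y\|}\eta+\int_0^{\|x-z\|}\eta\Big).$$

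Then some $f\in C^{1,\eta}(H)$ satisfies $f=0$ and $\nabla f=s$ on $X$.

The hypothesis of Lemma 2.3 holds if, for all $y,z\in X$,

$$\|s(y)-s(z)\|\le C\eta(\|y-z\|),\qquad |(s(z),y-z)|\le C\|y-z\|\,\eta(\|y-z\|).\tag{3}$$

Indeed, its left side equals $|(s(y)-s(z),x-y)+(s(z),z-y)|$. With $r=\max(\|x-y\|,\|x-z\|)$, this is at most $3Cr\eta(2r)\le 6Cr\eta(r)\le12C\int_0^r\eta$.

## 3. MAIN RESULTS

We begin by relating admissible mappings to Lipschitz fields of sets of normals to $D$. From these we construct the hypersurfaces. We then show that their regularity is optimal, and finally return to problem (1).

*Theorem 3.1* — (i) Let $T=S\circ g$ be $(\alpha,\beta)$-admissible, and let $W(z)$ be the closed convex hull of $S(z)-S(z)$. Then $W:D\to C(H)$ is $2\beta$-Lipschitz and

$$|(w,y-z)|\le(\beta-\alpha)\|y-z\|^2\qquad(y,z\in D,\ w\in W(z)).\tag{4}$$

(ii) Conversely, let $L>0$ and let $N:D\to C(H)$ be $L$-Lipschitz, with $|(w,y-z)|\le\frac L2\|y-z\|^2$ for $y,z\in D$, $w\in N(z)$. If $0<\alpha<\beta$, then

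$$T(x)=\frac{\alpha+\beta}{2}\,g(x)+\frac{\beta-\alpha}{2L}\,N(g(x))$$

is $(\alpha,\beta)$-admissible.

PROOF : (i) Closed convex hulls preserve compactness and do not increase $d_H$, which gives the first assertion. Let $u,u'\in S(z)$, and choose $v\in S(y)$ with $\|v-u'\|\le\beta\|y-z\|$. Then

$$(u-u',y-z)=(v-u',y-z)-(v-u,y-z)\le(\beta-\alpha)\|y-z\|^2.$$

Interchanging $u$ and $u'$ and passing to the closed convex hull, we obtain (4).

(ii) For $w\in N(z)$ and $w'\in N(y)$ we have $(w'-w,y-z)\ge-L\|y-z\|^2$. Hence the two inequalities of Definition 2.1 hold with the constants $\frac12(\alpha+\beta)\mp\frac12(\beta-\alpha)$. ∎

*Remark 3.1* : At an interior point $z$ of $D$, (4) forces $W(z)=\{0\}$, which is the known single-valuedness. The constant in (4) is attained for $D=\{0,1\}\subset\mathbb R$ and $S(z)=\beta z+\{0,\beta-\alpha\}$.

To obtain a hypersurface we must choose one normal at each point. In infinite dimensions no Lipschitz selector acts on all bounded closed convex sets (see Przesławski and Yost[13]), and the usual estimate for nearest points gives only the modulus $\sqrt t$. We use the following lemma instead.

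*Lemma 3.1* — Let $z_0\in X\subset H$, with $\|z-z_0\|\le1$ on $X$. Let $W:X\to C(H)$ be $L$-Lipschitz with convex values, $L>0$, and let $w\in W(z_0)$.

(i) $W$ has a selection $s$ with $s(z_0)=w$ and $\|s(y)-s(z)\|\le11L\,\omega(\|y-z\|)$.

(ii) If the values of $W$ have bounded finite dimension, $W$ has a Lipschitz selection with $s(z_0)=w$.

PROOF : Dividing $W$ by $L$, we may assume $L=1$. For distinct $y,z\in X$ write $d=\|y-z\|$.

(i) We construct $s_j:X\to H$, $j\ge0$, such that

$$s_j(z_0)=w,\qquad \operatorname{dist}(s_j(z),W(z))\le2^{-j},\qquad \|s_j(y)-s_j(z)\|^2\le16j\,d^2.\tag{5}$$

Take $s_0\equiv w$. Given $s_j$, put $\varepsilon=2^{-j}$ and $p(z)=P_{W(z)}s_j(z)$. Since $p(y)$ is within $d$ of $W(z)$, the variational characterization of the projection gives

$$(s_j(z)-p(z),\,p(y)-p(z))\le\varepsilon d.$$

Adding the same inequality with $y$ and $z$ interchanged, we get

$$\|p(y)-p(z)\|^2\le(s_j(y)-s_j(z),\,p(y)-p(z))+2\varepsilon d.$$

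Consequently

$$\|p(y)-p(z)\|^2\le\|s_j(y)-s_j(z)\|^2+4\varepsilon d\le\|s_j(y)-s_j(z)\|^2+16d^2+\tfrac14\varepsilon^2.\tag{6}$$

For $z\neq z_0$ let $b_z$ be the corresponding coordinate vector of $\ell^2(X)$, and let $b_{z_0}=0$. By (6), the mapping

$$\big(s_j(z),\,4z,\,\tfrac12\varepsilon b_z\big)\longmapsto p(z)$$

is nonexpansive on a subset of $H\oplus H\oplus\ell^2(X)$. Let $\Phi$ be an extension given by Lemma 2.1, and set $s_{j+1}(z)=\Phi(s_j(z),4z,0)$. Then $s_{j+1}(z_0)=w$, $\|s_{j+1}(z)-p(z)\|\le\varepsilon/2$, and

$$\|s_{j+1}(y)-s_{j+1}(z)\|^2\le\|s_j(y)-s_j(z)\|^2+16d^2.$$

This proves (5) for $j+1$.

Moreover $\|s_{j+1}(z)-s_j(z)\|\le\frac32\,2^{-j}$. Hence $s_j$ converges uniformly to a selection $s$ with $s(z_0)=w$, and for every $j$

$$\|s(y)-s(z)\|\le4\sqrt j\,d+6\cdot2^{-j}.$$

For $d\ge1$ take $j=0$. For $d<1$ take the least $j$ with $2^{-j}\le d$, so that $j\le\frac32\log(e/d)$. In both cases the right side is at most $11\omega(d)$.

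(ii) We use a standard truncation (cf. Aubin and Frankowska[1], Chapter 9). Put

$$W'(z)=\{a\in W(z):\|a-w\|\le2\|z-z_0\|\}.$$

These sets are nonempty, compact and convex, and $W'(z_0)=\{w\}$. Let $a\in W'(z)$ and $r=\|y-z_0\|$. Choose $b,c\in W(y)$ with $\|b-a\|\le d$ and $\|c-w\|\le r$. Then $R:=\|b-w\|\le2r+3d$.

If $R\le2r$, then $b\in W'(y)$. Otherwise $(1-\lambda)b+\lambda c\in W'(y)$ for $\lambda=(R-2r)/(R-r)$, and this point is within $\lambda(R+r)\le3(R-2r)\le9d$ of $b$. Thus $W'$ is $10$-Lipschitz, and we compose it with the mapping of Lemma 2.2. ∎

*Theorem 3.2* — Let $T$ be admissible for $g$, and let $z_0=g(x_0)$. For every $w\in T(x_0)-T(x_0)$ there is $f\in C^{1,\omega}(H)$ such that

$$f=0\ \text{ on } g(H),\qquad \nabla f(z_0)=w.$$

In particular, if $\dim T(x_0)\ge k$ for a positive integer $k$, then a neighbourhood of $z_0$ in $g(H)$ lies in a $C^{1,\omega}$ surface of codimension $k$.

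PROOF : Let $X=\{z\in D:\|z-z_0\|\le1\}$, and apply Lemma 3.1(i) to the mapping $W$ of Theorem 3.1. By (4) and $t\le2\omega(t)$, the selection satisfies (3) with $\eta=\omega$. Lemma 2.3 gives a function in $C^{1,\omega}(H)$ which vanishes on $X$ and has gradient $w$ at $z_0$. Its product with a cutoff supported in the unit ball about $z_0$ is the required $f$.

For the last assertion, apply this to $k$ linearly independent vectors of $T(x_0)-T(x_0)$. The $k$ gradients remain independent near $z_0$. ∎

*Theorem 3.3* — Let $g:H\to H$, $z_0=g(x_0)$ and $w_1,\dots,w_k\in H$. The following are equivalent.

(a) Some admissible $T$ with $\sup_x\dim T(x)<\infty$ satisfies $w_1,\dots,w_k\in T(x_0)-T(x_0)$.

(b) There are $f_1,\dots,f_k\in C^{1,1}(H)$, vanishing on $g(H)$, with $\nabla f_i(z_0)=w_i$.

Consequently, an admissible $T$ with $\sup_x\dim T(x)<\infty$ and $\dim T(x_0)\ge k$ exists if and only if a neighbourhood of $z_0$ in $g(H)$ lies in a $C^{1,1}$ surface of codimension $k$.

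PROOF : For (a)⇒(b), repeat the preceding proof with Lemma 3.1(ii) and $\eta(t)=t$.

Assume (b), and let $L>0$ be a common Lipschitz constant of the $\nabla f_i$. Since $f_i$ vanishes on $D$, Taylor's formula gives $|(\nabla f_i(z),y-z)|\le\frac L2\|y-z\|^2$ for $y,z\in D$. Theorem 3.1(ii), with $N(z)=\{0,\nabla f_1(z),\dots,\nabla f_k(z)\}$ and $\beta=\alpha+2L$, yields (a).

The last statement follows by taking the $w_i$ linearly independent. Local defining functions of a surface are made global by a cutoff. ∎

*Corollary 3.1* — Let $H$ be separable and $T$ admissible. Then

$$\Sigma=\{g(x):T(x)\text{ has more than one point}\}$$

is covered by countably many $C^{1,\omega}$ hypersurfaces. If every $T(x)$ is finite-dimensional, they can be taken of class $C^{1,1}$.

PROOF : The first assertion follows from Theorem 3.2 and the Lindelöf property. For the second, apply the argument for (a)⇒(b) to the restriction of $S$ to each of the sets $\{z\in\Sigma:\dim S(z)\le N\}$, $N=1,2,\dots$. ∎

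*Remark 3.2* : If $\dim H<\infty$, Theorem 3.3 applies to all admissible mappings. For admissible mappings on separable Hilbert spaces, Corollary 3.1 improves the Lipschitz hypersurfaces of Zajíček[18]. The passage from selections to smooth extensions is the method of Brudnyi and Shvartsman for Whitney's problem; see the account in Fefferman and Shvartsman[6]. Lipschitz approximate selections in Hilbert spaces appear in Balashov and Repovš[3].

We now show that the logarithm in Theorem 3.2 is necessary. The example is assembled from finite-dimensional pieces, which we describe first.

Fix $J\ge1$, and put

$$n=2^J,\qquad\delta=\delta_J=16^{-J},\qquad\varepsilon_J=\delta\sqrt{2n},\qquad Q=\{1,2,4,\dots,n\}.$$

For $q\in Q$ let $\mathcal B_q$ be the partition of $\{1,\dots,n\}$ into $q$ consecutive blocks of length $n/q$. Form the orthogonal sum

$$H_J=\mathbb R^n\oplus\bigoplus_{q\in Q}\mathbb R^{\mathcal B_q}.$$

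Regard each $\sigma\in\{-1,1\}^n$ as a vector of the first summand. Put $\chi_B(\sigma)=\prod_{i\in B}\sigma_i$ and

$$U_q(\sigma)=(\chi_B(\sigma))_{B\in\mathcal B_q}\in\mathbb R^{\mathcal B_q},$$

$$\Gamma(\sigma)=\Big\{\sum_{q\in Q}c_q:\ c_q\in[-1,1]^{\mathcal B_q},\ (c_q,U_q(\sigma))=q/2\ \text{ for all }q\in Q\Big\}.$$

The set $\Gamma(\sigma)$ is compact and contains $\frac12\sum_qU_q(\sigma)$. Its elements are orthogonal to the first summand and have norm at most $\sqrt{2n}$.

Let $E_J$ be the finite union of segments formed by the points

$$\xi=\delta\big(t\sigma+s\,U_q(\sigma)/\sqrt q\big),\qquad 0\le t,s\le1,\quad s=0\text{ unless }t=1,\tag{7}$$

where $\sigma\in\{-1,1\}^n$ and $q\in Q$. For such a point define

$$\varphi_J(\xi)=\tfrac12\delta^2s\sqrt q,\qquad G_J(\xi)=\delta t\,\Gamma(\sigma).$$

These do not depend on the representation (7).

*Lemma 3.2* — For $\xi,\xi'\in E_J$ and $a\in G_J(\xi)$ we have $\|\xi\|\le\varepsilon_J$, $\|a\|\le\varepsilon_J$, and

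$$d_H(G_J(\xi),G_J(\xi'))\le9\|\xi-\xi'\|,\tag{8}$$

$$|\varphi_J(\xi')-\varphi_J(\xi)-(a,\xi'-\xi)|\le\tfrac12\|\xi'-\xi\|^2.\tag{9}$$

In particular, $\varphi_J$ is $2\varepsilon_J$-Lipschitz.

PROOF : The two norm bounds are immediate. Let $\xi'$ have parameters $t',s',\sigma',q'$. Suppose $\sigma$ and $\sigma'$ differ in $h$ places, so that $\|\sigma-\sigma'\|^2=4h$. Then $U_q(\sigma)$ and $U_q(\sigma')$ differ in at most $\min(h,q)$ places. Hence, for $c\in\Gamma(\sigma)$, the numbers $\theta_q=(c_q,U_q(\sigma'))/q$ satisfy

$$|\theta_q-\tfrac12|\le2\min(h,q)/q\qquad(q\in Q).\tag{10}$$

If $\theta_q\le\frac12$, replace $c_q$ by $(1-\lambda)c_q+\lambda U_q(\sigma')$, where $\lambda=(\frac12-\theta_q)/(1-\theta_q)$. If $\theta_q>\frac12$, replace it by $(1-\lambda)c_q$, where $\lambda=(\theta_q-\frac12)/\theta_q$. This produces an element $c'\in\Gamma(\sigma')$. In both cases $\lambda\le2|\theta_q-\frac12|$ and $\|c_q'-c_q\|\le2\lambda\sqrt q$. Therefore, summing over $q\in Q$,

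$$\|c'-c\|^2\le64\sum_{q}\frac{\min(h,q)^2}{q}=64\Big(\sum_{q\le h}q+h^2\sum_{q>h}\frac1q\Big)\le256h.$$

Thus $d_H(\Gamma(\sigma),\Gamma(\sigma'))\le8\|\sigma-\sigma'\|$, and so

$$d_H(G_J(\xi),G_J(\xi'))\le\delta\big(\sqrt{2n}\,|t-t'|+8\min(t,t')\|\sigma-\sigma'\|\big).$$

Now (8) follows from the Cauchy–Schwarz inequality and the identity

$$\|t\sigma-t'\sigma'\|^2=n(t-t')^2+tt'\|\sigma-\sigma'\|^2.$$

To prove (9), write $a=\delta tc$ with $c\in\Gamma(\sigma)$. Since $ts=s$, we have $(a,\xi)=\varphi_J(\xi)$. Hence the left side of (9) equals $\delta^2s'\sqrt{q'}\,|\frac12-t\theta_{q'}|$. This vanishes if $s'=0$, so we may assume $t'=1$. By (10) it is at most

$$\delta^2\big(\tfrac12s'(1-t)\sqrt n+2th\big).$$

If $t=1$, then $\|\xi'-\xi\|^2\ge4\delta^2h$. If $t<1$, then $s=0$ and

$$\|\xi'-\xi\|^2=\delta^2\big(s'^2+n(1-t)^2+4th\big).$$

In each case (9) follows. The last assertion follows from (9) and the two norm bounds. ∎

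*Theorem 3.4* — Let $H$ be separable and infinite-dimensional, and let $0<\alpha<\beta$. There are a Lipschitz mapping $g:H\to H$ with compact range $D$ and a convex-valued $(\alpha,\beta)$-admissible mapping $T$ with the following properties.

(i) $\operatorname{diam}T(x)\ge(\beta-\alpha)/90$ for every $x\in H$.

(ii) Let $f$ be continuously differentiable on an open ball $V$ centred at a point $z\in D$. Suppose $f=0$ on $D\cap V$ and $\nabla f(z)\ne0$. Then

$$\liminf_{t\to0+}\frac{\omega_f(t)}{\omega(t)}>0,$$

where $\omega_f(t)=\sup\{\|\nabla f(y)-\nabla f(y')\|:y,y'\in V,\ \|y-y'\|\le t\}$.

(iii) If $\eta$ is a modulus with $\liminf_{t\to0+}\eta(t)/\omega(t)=0$, then no nonempty relatively open subset of $D$ is covered by countably many $C^{1,\eta}$ hypersurfaces. This applies in particular to $C^{1,1}$ hypersurfaces.

PROOF : *Step 1: the set $D$.* Identify $H$ with $\mathbb Re_0\oplus\bigoplus_{J\ge1}H_J$, where $\|e_0\|=1$. We have $\sum_J\varepsilon_J^2=2/127<1/16$. Hence the sets

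$$E=\Big\{\sum_J\xi_J:\xi_J\in E_J\Big\},\qquad G(\xi)=\Big\{\sum_Ja_J:a_J\in G_J(\xi_J)\Big\}\quad(\xi\in E)$$

are compact, and $\|a\|\le\frac14$ for $a\in G(\xi)$. By (8), $G$ is $9$-Lipschitz.

Fix an orthonormal basis $b_0,b_1,\dots$ of $H$. For $J\ge1$ put $e_J=b_i$, where $2^i$ is the largest power of $2$ dividing $J$. Thus each basis vector occurs as $e_J$ along an infinite arithmetic progression. Define

$$\Psi(\xi)=\xi+\sum_{J\ge1}\varphi_J(\xi_J)e_J,\qquad D=\Psi(E).$$

The series converges absolutely. By Lemma 3.2,

$$\|\Psi(\xi')-\Psi(\xi)-(\xi'-\xi)\|\le\sum_J2\varepsilon_J\|\xi_J'-\xi_J\|\le\tfrac12\|\xi'-\xi\|.$$

So $\Psi$ is Lipschitz and has a $2$-Lipschitz inverse, and $D$ is compact.

*Step 2: the mapping $g$.* The set $E_J$ is the union of finitely many $1$-Lipschitz paths $\gamma_{J,i}:[0,R_J]\to E_J$ starting at $0$, where $R_J=\delta_J(2^{J/2}+1)\le2\varepsilon_J$. Choose an orthonormal family $(v_{J,i})$ in $H$, indexed by all the pairs $(J,i)$. Let $\Pi_J$ be the orthogonal projection onto the span of the $v_{J,i}$ with $J$ fixed, and put

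$$p_J(x)=\sum_i\gamma_{J,i}\big(\max\{0,\ R_J-\|\Pi_Jx-2R_Jv_{J,i}\|\}\big).$$

For fixed $J$, the balls of radius $R_J$ about the points $2R_Jv_{J,i}$ are disjoint. Therefore at most one term is nonzero, $p_J(x)\in E_J$, and $\|p_J(x)-p_J(x')\|\le\|\Pi_J(x-x')\|$. Also $p_J(x)=\gamma_{J,i}(\tau)$ when $\Pi_Jx=(R_J+\tau)v_{J,i}$ with $0\le\tau\le R_J$.

Since $\sum R_J^2<\infty$, the nonexpansive mapping $p=\sum_Jp_J$ takes $H$ onto $E$. We set $g=\Psi\circ p$.

*Step 3: the mapping $T$.* For $a=\sum a_J$ with $a_J\in H_J$, define a linear operator on $H$ by

$$L_ay=\sum_{J\ge1}(a_J,y)e_J.$$

It depends linearly on $a$, and $\|L_a\|\le\|a\|$ because the spaces $H_J$ are orthogonal. For $\|a\|\le\frac14$ put $\nu_a=(I+L_a^*)^{-1}e_0$. Then

$$\tfrac45\le\|\nu_a\|\le\tfrac43,\qquad\|\nu_a-\nu_{a'}\|\le2\|a-a'\|.$$

Let $z=\Psi(\xi)$, $z'=\Psi(\xi')$ and $a\in G(\xi)$. Summing (9) over $J$ gives

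$$z'-z=(I+L_a)(\xi'-\xi)+r,\qquad\|r\|\le\tfrac12\|\xi'-\xi\|^2\le2\|z'-z\|^2.$$

Since $(\nu_a,(I+L_a)(\xi'-\xi))=(e_0,\xi'-\xi)=0$, we obtain

$$|(\nu_a,z'-z)|\le3\|z'-z\|^2.$$

Let $N(z)$ be the closed convex hull of $\{0\}\cup\{\nu_a:a\in G(\xi)\}$. It is compact and has diameter at least $\frac45$. The mapping $N$ is Lipschitz with constant $2\cdot9\cdot2=36$. Theorem 3.1(ii) with $L=36$ now gives an $(\alpha,\beta)$-admissible convex-valued $T$ satisfying (i).

*Step 4: proof of (ii).* Choose a basis vector $e=b_i$ with $(\nabla f(z),e)\ne0$. After multiplying $f$ by a constant and shrinking $V$, we may assume $(\nabla f,e)\ge1$ on $V$. Let $z=\Psi(\xi)$, and let $J$ be large with $e_J=e$. We use the notation $n,\delta,Q$ of the $J$th piece, and claim that

$$\lambda:=\omega_f(2\delta)/\delta\ \ge\ \sqrt{J/8}.\tag{11}$$

Suppose not. Let $z_\sigma$ be the image under $\Psi$ of the point obtained from $\xi$ by replacing $\xi_J$ with $\delta\sigma$. Replacing $\xi_J$ with $\delta(\sigma+U_q(\sigma)/\sqrt q)$ instead gives the point

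$$z_{\sigma,q}=z_\sigma+\delta\,U_q(\sigma)/\sqrt q+\tfrac12\delta^2\sqrt q\,e.$$

For large $J$ all these points lie in $D\cap V$. Moreover $z_\sigma-z_{\sigma'}=\delta(\sigma-\sigma')$ and $\|z_{\sigma,q}-z_\sigma\|\le2\delta$.

By Rolle's theorem, $\nabla f(\zeta)$ is orthogonal to $z_{\sigma,q}-z_\sigma$ at some point $\zeta$ of the segment $[z_\sigma,z_{\sigma,q}]$. Hence

$$-(\nabla f(\zeta),U_q(\sigma))/\sqrt q\ge\tfrac12\delta\sqrt q.$$

Put $F(\sigma)=-\nabla f(z_\sigma)/\delta$, and let $\sigma^{(l)}$ denote $\sigma$ with its $l$th sign changed. The definition of $\lambda$ gives

$$(F(\sigma),U_q(\sigma))/\sqrt q\ge\tfrac12\sqrt q-\lambda,\qquad\|F(\sigma)-F(\sigma^{(l)})\|\le\lambda.\tag{12}$$

Write $\mathbb E$ for the average over $\sigma$, and put $\hat F(B)=\mathbb E[\chi_BF]\in H$ for $B\subset\{1,\dots,n\}$. Parseval's identity and the second inequality in (12) yield

$$4\sum_B|B|\,\|\hat F(B)\|^2=\sum_{l=1}^n\mathbb E\|F(\sigma)-F(\sigma^{(l)})\|^2\le n\lambda^2.\tag{13}$$

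Now let $q\in Q$ with $q\ge2J$, so that $\lambda<\frac14\sqrt q$. Averaging the first inequality in (12), we find

$$\tfrac14\sqrt q\le\frac1{\sqrt q}\sum_{B\in\mathcal B_q}\|\hat F(B)\|\le\Big(\sum_{B\in\mathcal B_q}\|\hat F(B)\|^2\Big)^{1/2}.$$

The blocks of $\mathcal B_q$ have $n/q$ elements, so together they contribute at least $n/4$ to the left side of (13). Different values of $q$ involve different sets $B$. For large $J$, at least $J/2$ members of $Q$ satisfy $q\ge2J$. Hence $\lambda^2\ge J/8$, a contradiction. This proves (11).

Let $\kappa$ be the difference of the progression $\{J:e_J=e\}$. Every small $t>0$ satisfies $2\delta_J\le t\le16^\kappa\cdot2\delta_J$ for some large $J$ in this progression. Then

$$\omega_f(t)\ge\delta_J\sqrt{J/8},\qquad\omega(t)\le16^\kappa\omega(2\delta_J)\le4\cdot16^\kappa\delta_J\sqrt J,$$

and (ii) follows.

*Step 5: proof of (iii).* Every hypersurface is an $F_\sigma$ set. If a covering as in (iii) existed, then by Baire's theorem one of its members would contain a nonempty relatively open subset of $D$. Its defining function would contradict (ii). ∎

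*Remark 3.3* : Theorem 3.4 shows that the modulus $\omega$ is optimal in both Theorem 3.2 and Corollary 3.1, and that the dimension hypothesis in Theorem 3.3 cannot be removed. The identity in (13) is the usual formula for total influence (O'Donnell[12]). The principle that correlation with an input forces sensitivity to it underlies the fingerprinting bounds of Bun, Ullman and Vadhan[4]. The addition of squared contributions over many scales is familiar from distortion estimates such as that of Lang and Plaut[10].

It remains to see how much of the multivaluedness of $T$ can enter problem (1).

*Theorem 3.5* — Let $T$ be admissible for $g$, and suppose $K(x)=m(x)+K\subset g(H)$ for all $x\in H$.

(i) If $(x,u,v)$ solves (1), then so does $(x,u',v)$ for every $u'\in T(x)$. For $n\ge1$, the right side of (2) does not depend on the choice of $u_n\in T(x_n)$.

(ii) Let $(x,u,v)$ solve (1). Suppose $m=M\circ g$, where $M:H\to H$ is Fréchet differentiable at $z=g(x)$. Then $T(x)-T(x)$ is orthogonal to

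$$Y=\overline{\operatorname{span}}\ \bigcup_{j\ge0}M'(z)^j(K-K).$$

Conversely, let $K$ be a nonempty closed convex set and $M$ a linear operator with $\|M\|<\frac12$. Define $Y$ as in (ii), and let $C\subset Y^\perp$ be nonempty and compact. Then there are $g,T,A$ which, with $m=M\circ g$, satisfy all the hypotheses of Theorem 3.3 of Ding[5], and for which $T(x)=C$ at a solution of (1).

PROOF : (i) Suppose $g(x)\in K(x')$ for some $x'$. The convex set $K(x')$ lies in $D$, so we may apply (4) along the segments of $K(x')$ issuing from $g(x)$. Dividing by the length and letting it tend to zero shows that $T(x)-T(x)$ is orthogonal to $K-K$.

This applies to solutions of (1), and gives the first assertion. It also applies to $x_n$ for $n\ge1$. The second assertion follows because $P_K(y+w)=P_K(y)$ whenever $w\perp K-K$.

(ii) Write $z=M(z)+k_0$ with $k_0\in K$, and let $k\in K$. For $0\le t\le1$ put

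$$z_0(t)=z+t(k-k_0),\qquad z_{j+1}(t)=M(z_j(t))+k_0.$$

Since $M(D)+K\subset D$, all these points lie in $D$. By induction,

$$z_j(t)=z+tM'(z)^j(k-k_0)+o(t).$$

Put $y=z_j(t)$ in (4), divide by $t$ and let $t\to0$. This proves (ii).

For the converse, fix $k_0\in K$ and put

$$z=(I-M)^{-1}k_0,\qquad g=P_{z+Y},\qquad T(x)=g(x)-z+C,\qquad A(x)=\{0\}.$$

The range $z+Y$ is closed. It contains every $K(x)$, because $MY\subset Y$ and $K-k_0\subset Y$. The mapping $T$ is $(1,1)$-admissible, and Ding's condition (7) holds with $\alpha=\beta=\rho=1$, $\gamma=0$ and $\mu=\|M\|$. Finally $T(z)=C$, and $(z,u,0)$ solves (1) for every $u\in C$. ∎

*Remark 3.4* : For linear $M$ with $\|M\|<\frac12$, Ding's hypotheses therefore force $T$ to be single-valued at every solution exactly when $Y=H$. In finite dimensions this is the rank condition of Kalman, Ho and Narendra[7] for the matrix $M$ and the control space $\operatorname{span}(K-K)$. It can hold even when $K$ is a segment.

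## 4. CONCLUDING REMARKS

Measuring monotonicity and Lipschitz continuity with respect to $g$ does admit properly multivalued mappings, but only where $g(H)$ lies locally in a differentiable hypersurface. For values of bounded finite dimension, the class $C^{1,1}$ describes these ranges exactly. For general compact values, the best modulus that can be guaranteed for the normal is $t\sqrt{\log(1/t)}$.

In the latter case we have obtained an optimal necessary condition, not a characterization. For example, the graph of $t\mapsto\int_0^{|t|}\omega$ is a $C^{1,\omega}$ curve in the plane, yet (4) forces single-valuedness at the origin. We leave open a purely geometric description of the ranges which carry admissible mappings with infinite-dimensional values.
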